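# The Price of Keeping an Encoder Proprietary in Online Federation

Claude

*Autonomous unpublished manuscript*

## Abstract

Owners of proprietary encoders join online ensembles on the understanding that they contribute predictions and keep their features. Yet a server that chooses the labels can recover a $d$-dimensional feature space from $d$ fitted readouts. We determine how much of an encoder an agent must give away in order to learn.

For encoders with an arbitrary backbone and a secret Gaussian last layer, we construct polynomial-time agents with one parameter $\tau\ge d$. Over $T$ rounds, their ensemble competes with the jointly trained white-box readouts. The regret per agent is $O(\sqrt{\tau T})$ for Lipschitz losses and $O(\tau\log^2T)$ for the square loss. A computationally unbounded, adaptive server that starts with $k$ tasks learns only $\widetilde O(kd/\tau)$ further feature dimensions, and its number of queries enters this bound only logarithmically.

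Conversely, on an orthonormal input stream, every agent with square-loss regret $R$ discloses $\Omega(kd/R)$ dimensions, even to an honest server. The optimal worst-case trade-off is therefore regret $\times$ leakage $=\widetilde\Theta(kd)$.

## 1 Introduction

Ensembles are increasingly assembled from models that their user does not own. Yang, Tavakoli, Emerson and Kratsios (2025) formalized this situation as *proprietary federated learning* (PFL). Each agent has a frozen encoder and a trainable linear readout, and a server combines the predictions online. The purpose of the framework is that agents collaborate without giving up their encoders. Those authors note that activations should be concealed to prevent theft. Their theorems describe optimal behaviour, however, and do not bound what it discloses.

Concealing activations is not enough. A ridge readout fitted to one example $(x,1)$ on an encoder $\varphi$ gives a predictor proportional to $\langle\varphi(x),\varphi(\cdot)\rangle$. For $d$ generic inputs, these predictors span the whole feature space, so the server needs no real data to steal it. Fresh zero-mean output noise only delays the attack, since it can be averaged away. This leaves a basic question about PFL:

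> Can an agent learn every task that its encoder supports, at nearly the best rate, without handing over the encoder?

A server with labels for a task necessarily ends up with a good predictor for that task. We therefore grant it those predictors for free, and measure what it learns in addition.

**Main Contribution.** We answer the question, up to logarithmic factors, for encoders whose last layer is secret and Gaussian.

- We give a release rule under which any server holding $k$ tasks learns $\widetilde O(kd/\tau)$ further dimensions (Theorem 3).
- The released information suffices for the ensemble to learn as if each encoder had dimension $\tau$ and were public (Theorem 4).
- No agent, whatever its memory, randomization or computing power, improves this trade-off by more than logarithmic factors (Theorem 5 and Corollary 6).

Thus a polylogarithmic increase in regret ensures that a server arriving with $k$ dimensions of the encoder leaves with $(1+o(1))k$.

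**Secondary Contributions.** The secrecy bound holds when the server colludes with all other agents. For Lipschitz losses, each agent sends and receives one scalar per round, apart from the common input. Our measure of leakage also bounds the quality of any cloned encoder (Proposition 2).

**Organization of the Paper.** Section 2 defines the model and the leakage. Section 3 states the algorithms and guarantees. Section 4 describes encoders to which they apply, and Section 5 discusses their limits. All proofs are in Appendix A.

### 1.1 Related Work

Yang et al. (2025) derive feedback Nash strategies for PFL, and Yang et al. (2026) give a mean-field version for large populations. Collina et al. (2025) obtain regret guarantees for parties that exchange only predictions. These works restrict the form of the messages, whereas we bound their information content. Private vertical regression (Auddy et al., 2026) and private prediction (Zhu et al., 2026) protect training data rather than a feature space.

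**Model Extraction.** Query access allows the theft of predictors (Tramèr et al., 2016), encoders (Dziedzic et al., 2022) and final projection layers (Carlini et al., 2024). Defences that track a user's queries have been evaluated empirically (Juuti et al., 2019; Dubiński et al., 2023), and Karchmer (2023) gives cryptographic limits on query monitoring. Wang et al. (2021) and Wang et al. (2025) study utility–privacy trade-offs for a fixed model with perturbed answers. Our agent must instead keep adapting to labels chosen by the attacker. We know of no earlier result that combines a regret guarantee with a bound on the leakage of the encoder.

**Sources of the Techniques.**

- Measuring knowledge relative to an ideal output follows Goldwasser et al. (1989).
- Answering from a public model until a test fails, and counting the possible failure times, follows Hardt and Rothblum (2010) and Dwork et al. (2015a).
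- Splitting a Gaussian vector by adding and subtracting noise is known as data fission (Leiner et al., 2025).
- We use Gaussian conditioning as in Bolthausen (2014) and Simchowitz et al. (2018), and a determinant potential as in the ellipsoid method.
- The learners build on online gradient descent (Zinkevich, 2003) and online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001).
- The lower bound is a fingerprinting, or score, argument (Dwork et al., 2015b; Cai et al., 2023).

### 1.2 Notation and Conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Inner products of matrices are Frobenius inner products. The orthogonal projection onto a subspace $\mathcal E$ is $\Pi_{\mathcal E}$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural, and $C,c>0$ are universal constants that may change between occurrences.

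## 2 The Online Proprietary Federated Setting

**The Agents: Encoders with a Secret Last Layer.** A *backbone* $\psi$ is any map from input histories to the unit ball of $\mathbb R^p$. We allow the server to know it, and write $\psi_t=\psi(x_{[0:t]})$. Agent $i\in\{1,\dots,N\}$ owns the encoder
$$Z^i_t=G^{i\top}\psi_t\in\mathbb R^d ,$$
where $G^1,\dots,G^N\in\mathbb R^{p\times d}$ are independent standard Gaussian matrices. The agent's asset is its knowledge of which $d$ of the $p\gg d$ backbone directions to use.

**The Server: Sessions and Regret.** The server runs *sessions* one after another, each of $T\ge2$ rounds. In round $t$ the input arrives, the ensemble predicts $\hat Y_t\in\mathbb R$, and a convex loss $\ell_t$ is revealed. The regret against readouts $\beta=(\beta^1,\dots,\beta^N)$ is
$$\operatorname{Reg}(\beta)=\sum_{t=1}^T\ell_t(\hat Y_t)-\sum_{t=1}^T\ell_t\Big(\sum_{i=1}^N\langle\beta^i,Z^i_t\rangle\Big).$$
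Fixed signed mixture weights are absorbed into $\beta$. Unlike Yang et al. (2025), we use plain linear readouts, and our benchmark is the joint optimum rather than an equilibrium. Agents may keep their state between sessions.

**The Proprietary Constraint.** Fix one agent and drop its index.

**Definition 1 (Tasks and Leakage).** A *$k$-task user* knows a matrix $B\in\mathbb R^{d\times k}$ with orthonormal columns, the product $GB$, and further data $\omega$. The pair $(B,\omega)$ is independent of $G$ and of the agent's coins. If $\mathsf V$ denotes everything the user receives from the agent, the *leakage* is
$$\Lambda=\frac2p\,I\big(G;\mathsf V\mid B,GB,\omega\big).$$

Such a user can evaluate $k$ readouts exactly on every input. It can therefore generate unlimited labels for any task, linear or not, that depends on those readouts. The other agents' encoders and coins may be included in $\omega$.

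The unit of $\Lambda$ is a feature dimension: seeing the weights of one new feature in Gaussian noise, at signal-to-noise ratio $u$, gives $\Lambda=\log(1+u)$. The next statement makes this operational without reference to a basis of the feature space.

**Proposition 2 (Leakage Bounds Cloning).** *Suppose that a $k$-task user outputs $O\in\mathbb R^{p\times w}$ with orthonormal columns. Then*
$$\frac1p\,\mathbb E\|O^\top G(I-BB^\top)\|_F^2\le2\Lambda+\frac{2wd}p,
\qquad
\frac1p\,\mathbb E\|O^\top G\|_F^2\le k+2\Lambda+\frac{2wd}p .$$

On the second measure, a perfect clone scores $d$ and a blind guess scores $wd/p$.

## 3 Main Results

We first give the agent's release rule and its secrecy guarantee. We then show how to learn from the releases, and finally prove that the resulting trade-off is nearly optimal.

### 3.1 Client-Side Behaviour: What to Release

Fix an integer $\tau\ge d$, and put $\varepsilon=1/T$ and $\rho=\sqrt{1-\varepsilon^2}$. The agent uses its secret only through the following procedure.

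> **Algorithm 1 (Release Rule).** Before the first session, draw a standard Gaussian $W\in\mathbb R^{p\times d}$ and set $H=\rho G+\varepsilon W$. On a call $\mathrm{Test}(v)$ with $v\in\mathbb R^p$:
>
> 1. If $\|H^\top v\|^2\le\tau\|v\|^2$, answer "pass".
> 2. Otherwise, put $e=H^\top v/\|H^\top v\|$ and draw $n\sim\mathcal N(0,I_p)$. *Release* $\zeta$ and update $H$, where
> $$\zeta=\frac{He+n}{\sqrt2},\qquad H\leftarrow H(I-ee^\top)+\frac{He-n}{\sqrt2}\,e^\top .$$
> 3. If this was the $\tau$-th release, also release the columns of $H$ and set $H=0$.

A vector chosen without knowledge of $H$ has $\|H^\top v\|^2\approx d\|v\|^2$. For $\tau\gg d$, a release is thus triggered only by knowledge that the user already has, and $He$ consists mostly of that knowledge. The noise $n$ masks the remainder. The update removes half of the variance in the direction just used, and the perturbation $\varepsilon W$ ensures that the user's knowledge runs out after logarithmically many halvings. Step 3 makes the regret guarantee independent of how much the user knows.

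**Theorem 3 (Agents: Secrecy Against Adaptive Users).** *Let $1\le k\le d$ and $Q\ge1$, and put*
$$\Delta=d+k\log(pT)\log(pTQ).$$
*Suppose that $C\Delta\le\tau\le p$. Every $k$-task user that makes at most $Q$ calls to $\mathrm{Test}$, with arbitrary adaptively chosen vectors, satisfies*
$$\Lambda\le C\,k\log(pT)\,\frac{\Delta}{\tau}.$$
*With probability at least $1-2e^{-c\tau}$, it causes at most $Ck\log(pT)$ releases.*

The rule itself does not use $k$ or $Q$. When $k\log^2(pT)\le d$, the bound is $O(kd\log(pT)/\tau)$ for every $Q$ up to $\exp\big(d/(k\log(pT))\big)$.

### 3.2 Server-Side Behaviour: Learning from the Releases

Everything in this subsection is computed from inputs, losses and the answers of $\mathrm{Test}$. Theorem 3 therefore applies even if the server chooses the inputs and deviates from the protocol.

> **Algorithm 2 (Local Learner with Step Size $\eta$).** Start with $v=0$ and with $\theta$ in the span of the released vectors. In each round, offer the weight vector $\theta+\eta\tau v$. On receiving $g\in\mathbb R^p$, set
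> $$\theta\leftarrow\theta+\eta\sum_{\zeta\text{ released}}\langle\zeta,g\rangle\,\zeta,\qquad v\leftarrow v+g .$$
> Then call $\mathrm{Test}(v)$, and reset $v=0$ if it causes a release.

Let $\Theta_t$ be the sum of the $N$ weight vectors offered in round $t$.

**Lipschitz Losses.** Each agent starts the session at $\theta=0$ with $\eta=(\tau T)^{-1/2}$. The server predicts $\hat Y_t=\langle\Theta_t,\psi_t\rangle$, which is a sum of one scalar from each agent. It broadcasts $r_t\in-\partial\ell_t(\hat Y_t)$, and each agent uses $g_t=r_t\psi_t$.

**The Square Loss.** Let $\ell_t(z)=(y_t-z)^2$ with $|y_t|\le1$. Put $\bar\tau=C_0N\tau$ for a large universal constant $C_0\ge4$. The session is divided into epochs $j=0,1,\dots$. Epoch $j$ uses $s=2^{-j}$ and restarts Algorithm 2 with $\eta=40s/\bar\tau$. Epoch $0$ starts at $\theta=0$.

With sums running over the earlier rounds of the current epoch, define
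$$\Sigma_t=\Big(I+s\sum_{u<t}\psi_u\psi_u^\top\Big)^{-1},\quad
c_t=(1+s\psi_t^\top\Sigma_t\psi_t)^{-1/2},\quad
\phi_t=c_t\Sigma_t\psi_t,\quad
b_t=s\,\psi_t^\top\Sigma_t\sum_{u<t}y_u\psi_u .$$
Here $b_t$ is a ridge forecast that uses no secret. The agents correct it:
$$\hat Y_t=\operatorname{clip}_{[-1,1]}\big(b_t+c_t^{-1}\langle\Theta_t,\phi_t\rangle\big),\qquad r_t=c_t(y_t-\hat Y_t),\qquad g_t=r_t\phi_t .$$
The epoch is *complete* after the first round at which $s\sum_t\|\phi_t\|^2\ge\bar\tau$.

The server then synchronizes the agents. Let $\Phi$ have rows $\phi_t^\top$, and let $a_t=c_t(\hat Y_t-b_t)$.

1. Choose $\theta^i$ in the span of agent $i$'s releases, for every $i$, to minimize the norm of $\xi=a-\Phi\sum_i\theta^i$.
2. Every agent calls $\mathrm{Test}(\Phi^\top\xi)$. If any call causes a release, return to step 1.

The final $\theta^i$ start the next epoch. Each agent fails at most $\tau$ tests in its lifetime, so $S$ sessions use at most $2ST+N\tau$ calls per agent.

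**Theorem 4 (Server: Regret Against the White-Box Ensemble).** *Fix any input stream, and let $\kappa=\|\sum_t\psi_t\psi_t^\top\|\le T$. There is an event of probability at least $1-3NTe^{-\tau}$, over the encoders and the agents' coins, on which the following bounds hold in every session run on this stream. They hold for all loss sequences, whatever happened in earlier sessions.*

*(i) For convex $1$-Lipschitz losses and all $\beta$ with $\max_i\|\beta^i\|\le1$,*
$$\operatorname{Reg}(\beta)\le28N\sqrt{\tau T}.$$

*(ii) For the square loss and all $\beta$,*
$$\operatorname{Reg}(\beta)\le CN\tau\big(\|\beta\|^2+\log T+\log^2(2+\kappa)\big).$$

With public encoders, the standard bounds have order $N\sqrt{dT}$ and $Nd\log T$. Secrecy replaces $d$ by $\tau$ and, for the square loss, costs at most one more logarithm.

### 3.3 The Regret–Leakage Trade-off

An agent cannot identify the user's task exactly from noisy labels. Its estimation error points along features that the user does not own, and accurate predictions must carry a trace of that error.

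**Theorem 5 (Every Learner Leaks).** *Let $N=1$ and $p=T\ge d\ge2k\ge2$, and let $\psi_1,\dots,\psi_T$ be the standard basis. There is a $k$-task user that runs $k$ square-loss sessions on this stream, with $\pm1$ labels drawn in advance, and has the following property. Every agent that achieves*
$$\mathbb E\sup_{\|\beta\|\le1}\operatorname{Reg}(\beta)\le R,\qquad 0<R\le cT,$$
*in each of these sessions has $\Lambda\ge c\,kd/R$.*

The agent here may be any randomized causal rule with unlimited memory, and the user sees only its predictions.

On the same stream, let $\Lambda^\star(R)$ be the least worst-case leakage to $k$-task users running $S$ sessions. The infimum is over agents whose expected regret, in the sense above, is at most $R$ in every session against every user.

**Corollary 6 (The Price of Secrecy).** *Suppose that $1\le k\le S$, that $k\log T\log(ST)\le d$, and that $Cd\log T\le R\le cT$. Then*
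$$c\,kd\ \le\ R\cdot\Lambda^\star(R)\ \le\ C\,kd\log^2T .$$

So a malicious user can be held to within a factor $O(\log^2T)$ of what $k$ honest sessions must reveal.

## 4 Use-Cases: From Pre-Trained Backbones to Echo-State Agents

**Pre-Trained Transformers with a Private Projection.** Let $\psi$ be the normalized output of any network. Suppose that the agent's projection has a column space that is uniformly distributed from the user's point of view. The agent can draw a basis from the law of a standard Gaussian matrix conditioned on that column space. This preserves the set of readouts and places the agent in our model.

**Random Feature and Gaussian Process Encoders.** On a finite input set, every centred Gaussian process with variances at most one has the form $\langle\gamma,\psi(\cdot)\rangle$ with $\gamma$ standard Gaussian. Our results therefore cover encoders whose coordinates are independent draws from such a process, with any covariance kernel.

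**Echo-State Agents.** The backbone may be the state of a reservoir driven by the entire input history. If $|\langle\psi_t,\psi_u\rangle|\le\vartheta^{|t-u|}$ with $\vartheta<1$, then $\kappa\le(1+\vartheta)/(1-\vartheta)$ by the row-sum bound. For fixed $\vartheta$ and bounded readouts, Theorem 4(ii) gives regret $O(N\tau\log T)$.

## 5 Conclusion and Future Work

An encoder can be adapted online to arbitrary labels and still remain proprietary. For Gaussian last layers, the cost is given by Corollary 6, up to a factor $\log^2T$ that remains open.

Three restrictions should be kept in mind.

1. Secrecy assumes that the user knows nothing about $G$ beyond its $k$ tasks. A trained encoder may have structure that makes further features guessable, and secret weights inside non-linear layers are not covered.
2. The regret bound is for input streams chosen independently of the agents' secrets. The secrecy bound needs no such condition.
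3. Colluding users must be served by one copy of Algorithm 1, with $k$ counting all of their tasks. We prove nothing about users who pool the releases of independent copies.

## References

- A. Auddy, T. T. Cai, A. Chakraborty (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
- K. Azoury, M. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- T. T. Cai, Y. Wang, L. Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.
- N. Carlini et al. (2024). Stealing part of a production language model. *ICML*.
- N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi (2025). Collaborative prediction: tractable information aggregation via agreement. arXiv:2504.06075.
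- J. Dubiński, S. Pawlak, F. Boenisch, T. Trzciński, A. Dziedzic (2023). Bucks for buckets (B4B): active defenses against stealing encoders. *NeurIPS*.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015a). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan (2015b). Robust traceability from trace amounts. *FOCS*.
- A. Dziedzic, N. Dhawan, M. A. Kaleem, J. Guan, N. Papernot (2022). On the difficulty of defending self-supervised learning against model extraction. *ICML*.
- S. Goldwasser, S. Micali, C. Rackoff (1989). The knowledge complexity of interactive proof systems. *SIAM J. Comput.*
- M. Hardt, G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- M. Juuti, S. Szyller, S. Marchal, N. Asokan (2019). PRADA: protecting against DNN model stealing attacks. *EuroS&P*.
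- A. Karchmer (2023). Theoretical limits of provable security against model extraction by efficient observational defenses. *SaTML*.
- J. Leiner, B. Duan, L. Wasserman, A. Ramdas (2025). Data fission: splitting a single data point. *JASA*.
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart (2016). Stealing machine learning models via prediction APIs. *USENIX Security*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- V. Vovk (2001). Competitive on-line statistics. *Int. Stat. Rev.*
- G. Wang, Y. Yang, J. Ding (2025). Model privacy: a unified framework to understand model stealing attacks and defenses. Preprint.
- X. Wang, Y. Xiang, J. Gao, J. Ding (2021). Information laundering for model privacy. *ICLR*.
- X. Yang, F. Tavakoli, D. B. Emerson, A. Kratsios (2025). Online federation for mixtures of proprietary agents with black-box encoders. arXiv:2505.00216.
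- X. Yang, D. B. Emerson, F. Tavakoli, A. Kratsios (2026). MEMOA: massive mixtures of online agents via mean-field decentralized Nash equilibria. arXiv:2605.05492.
- X. Zhu, M. Sridhar, S. Devadas (2026). Private prediction via PAC privacy. arXiv:2601.14033.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proofs of Propositions and Theorems

We use three standard facts. For the first two, see Vershynin (2018); the variance bound is the Gaussian Poincaré inequality.

**(G1)** A standard Gaussian $M\in\mathbb R^{a\times b}$ satisfies $\mathbb E\|M\|\le\sqrt a+\sqrt b$, $\operatorname{Var}\|M\|\le1$, and $\mathbb P(\|M\|>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$ for $u\ge0$.

**(G2)** Let $\Phi\neq0$ be fixed, and let $X$ be standard Gaussian with $D$ columns. With probability at least $1-2\cdot9^D\exp(-c\|\Phi\|_F^2/\|\Phi\|^2)$, we have $\|\Phi Xz\|^2\ge\frac12\|\Phi\|_F^2\|z\|^2$ for all $z$. This is Bernstein's inequality for weighted $\chi^2$ sums, applied on a $1/4$-net of the sphere.

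**(G3)** Suppose that linear functionals of a standard Gaussian vector are revealed in turn, each chosen as a function of the earlier answers. Given the answers, the projection of the vector onto their common kernel is standard Gaussian on that kernel. This follows by induction from the independence of orthogonal projections.

### A.1 Proof of Proposition 2

Condition on $(B,GB,\omega)$, and put $\chi=\|O^\top G(I-BB^\top)\|_F^2$. Under the product of the conditional laws of $G$ and $\mathsf V$, the variable $\chi$ is chi-squared with $w(d-k)$ degrees of freedom. Under that law, $e^{\chi/4}$ has mean $2^{w(d-k)/2}$. The Donsker–Varadhan inequality gives
$$\tfrac14\,\mathbb E\chi\le\tfrac p2\Lambda+\tfrac12wd\log2,$$
which implies the first claim. The second follows by adding $\mathbb E\|O^\top GB\|_F^2\le pk$. ∎

### A.2 The Release Rule as a Rotation

Let $H_0=\rho G+\varepsilon W$ and $W'=\varepsilon G-\rho W$. Draw the noise vectors $n_1,\dots,n_\tau$ in advance. Then
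$$X=[H_0,\;W',\;n_1,\dots,n_\tau]$$
is standard Gaussian with $2d+\tau\le3\tau$ columns. Let $J_0$, $J'$ and $\iota_j$ be the coordinate embeddings with $XJ_0=H_0$, $XJ'=W'$ and $X\iota_j=n_j$. Thus
$$G=X(\rho J_0+\varepsilon J').\tag{1}$$

If the $j$-th release uses the direction $e_j$, define
$$q_j=\frac{J_{j-1}e_j+\iota_j}{\sqrt2},\qquad J_j=J_{j-1}(I-e_je_j^\top)+\frac{J_{j-1}e_j-\iota_j}{\sqrt2}\,e_j^\top .$$
By induction, the released vector is $\zeta_j=Xq_j$ and the new state is $H_j=XJ_j$. Moreover, the columns of $[J_j,q_1,\dots,q_j]$ form an orthonormal basis of the column space of $[J_0,\iota_1,\dots,\iota_j]$.

Put $\mathcal E_j=\operatorname{span}(q_1,\dots,q_j)$ and $M_j=J_j^\top J_0$. Then $\Pi_{\mathcal E_j^\perp}J_0=J_jM_j$. Since $J_j$ is orthogonal to $\mathcal E_{j-1}$, we have
$$M_j=J_j^\top J_{j-1}M_{j-1}=\big(I-(1-2^{-1/2})e_je_j^\top\big)M_{j-1}.$$
Consequently,
$$X\Pi_{\mathcal E_j^\perp}J_0=H_jM_j,\qquad M_j^\top M_j=M_{j-1}^\top\big(I-\tfrac12e_je_j^\top\big)M_{j-1}.\tag{2}$$

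If step 3 occurs, we add the columns of $J_\tau$ to $\mathcal E$ and set $M=0$. At all times, the released vectors are the images under $X$ of an orthonormal basis of the current space $\mathcal E$.

### A.3 Proof of Theorem 3

Condition on $(B,\omega)$, so that the user is deterministic. Put
$$\lambda=\frac{\varepsilon^2}{36p},\qquad m=\big\lceil4k\log(1+1/\lambda)\big\rceil\le Ck\log(pT).$$
The hypothesis gives $2d+m<\tau\le p$. The first $m$ releases involve only the first $2d+m$ columns of $X$, and in this proof $X$ denotes that submatrix.

For $j\le m$, let $s_j\in\{1,\dots,Q,\infty\}$ be the index of the call that causes the $j$-th release. Let $v_j$ be its argument, scaled to unit length. Define
$$\mathcal K_j=\mathcal E_j+\operatorname{col}\big((\rho J_0+\varepsilon J')B\big),\qquad
\Gamma=\max_{j\le m,\ s_j<\infty}\big\|\Pi_{\mathcal K_{j-1}^\perp}X^\top v_j\big\|,$$
with $\Gamma=0$ if there is no release. The restriction of $X$ to $\mathcal K_j$ is given by $GB$ and $\zeta_1,\dots,\zeta_j$.

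**Step 1: Queries correlate only with what the user knows.** We claim that
$$\mathbb P\big(\Gamma>C_1\sqrt\Delta+u\big)\le e^{-u^2/2}\qquad(u\ge0)\tag{3}$$
for a universal constant $C_1$.

Fix one of the at most $(Q+1)^m$ possible values of $(s_1,\dots,s_m)$. Consider the *forced run*, in which releases occur exactly at these calls regardless of the threshold. Whenever $v_j$ or $e_j$ is undefined, use a fixed unit vector. The forced run can be generated by first revealing $X$ on $\mathcal K_0$, and then doing the following for $j=1,2,\dots$

- Compute $v_j$, which is a function of $GB,\zeta_1,\dots,\zeta_{j-1}$.
- Choose a unit vector $u_j\perp u_1,\dots,u_{j-1}$ with $v_j\in\operatorname{span}(u_1,\dots,u_j)$, and reveal $X^\top u_j$.
- Compute $e_j$ and $q_j$ from $X^\top v_j$, and reveal $Xq_j$.

By (G3), just before it is revealed, $\Pi_{\mathcal K_{j-1}^\perp}X^\top u_j$ is conditionally standard Gaussian on $\mathcal K_{j-1}^\perp$. Add an independent standard Gaussian vector on $\mathcal K_{j-1}$, and call the sum $\gamma_j$. The vectors $\gamma_j$ are then independent and standard Gaussian in $\mathbb R^{2d+m}$.

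The spaces $\mathcal K_j$ increase, so
$$\Pi_{\mathcal K_{j-1}^\perp}X^\top v_j=\Pi_{\mathcal K_{j-1}^\perp}\sum_{i\le j}\langle u_i,v_j\rangle\,\gamma_i .$$
This vector has norm at most $\|[\gamma_1,\gamma_2,\dots]\|$.

Up to its $m$-th release, the real run coincides with the forced run for its own schedule. Hence (G1) and a union bound give
$$\mathbb P\Big(\Gamma>\sqrt{2d+m}+\sqrt m+\sqrt{2m\log(Q+1)}+u\Big)\le e^{-u^2/2},$$
which proves (3).

**Step 2: Release directions are close to task directions.** Put $A_j=M_jB$. For a release $j\le m$, write
$$\Pi_{\mathcal K_{j-1}}X^\top v_j=q+(\rho J_0+\varepsilon J')Bz,\qquad q\in\mathcal E_{j-1},\quad z\in\mathbb R^k .$$
Applying $J'^\top$ shows that $\varepsilon\|z\|\le\|X\|$. Applying $J_{j-1}^\top$ shows that $H_{j-1}^\top v_j$ is within distance $\Gamma$ of $\rho A_{j-1}z$. The test failed, so $\|H_{j-1}^\top v_j\|>\sqrt\tau$. Dividing by this norm gives
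$$e_j=A_{j-1}z_j+\nu_j,\qquad\|z_j\|\le\frac{\|X\|}{\varepsilon\sqrt\tau},\qquad\|\nu_j\|\le\frac\Gamma{\sqrt\tau}.\tag{4}$$

**Step 3: There are few releases.** Suppose that $\|X\|\le3\sqrt p$ and $\Gamma\le\sqrt\tau/2$. With $A=A_{j-1}$, equation (4) gives
$$e_j^\top A(A^\top A+\lambda I)^{-1}A^\top e_j=1-\min_z\big(\|e_j-Az\|^2+\lambda\|z\|^2\big)\ge\tfrac12 .$$
By (2), $A_j^\top A_j=A^\top A-\frac12A^\top e_je_j^\top A$. The matrix determinant lemma therefore yields
$$\det(A_j^\top A_j+\lambda I)\le\tfrac34\det(A_{j-1}^\top A_{j-1}+\lambda I).$$

The determinant starts at $(1+\lambda)^k$ and is never below $\lambda^k$. Since $\log(4/3)>1/4$, there cannot be $m$ releases. By (3) and (G1), the event $\mathcal F=\{s_m<\infty\}$ thus has probability at most $2e^{-c\tau}$. This proves the last assertion of the theorem.

**Step 4: Each release carries little information.** Put $Y=(GB,WB)$, which determines $H_0B$. Since $WB$ is independent of $G$,
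$$I(G;\mathsf V\mid GB)\le I(G;\mathsf V\mid Y).$$
Let $\mathsf V_j=(s_1,\zeta_1,\dots,s_j,\zeta_j)$, with $\zeta_j=0$ when $s_j=\infty$. We bound $I(G;\mathsf V_m\mid Y)$ by the chain rule. Each $s_j$ contributes at most $\log(Q+1)$.

When $s_j<\infty$, we have $\sqrt2\,\zeta_j=\mu_j+n_j$ with $\mu_j=H_{j-1}e_j$. The noise $n_j$ is independent of $(G,\mu_j,Y,\mathsf V_{j-1},s_j)$. Let $\mathcal L$ be the span of the columns of $H_0B$ and of $\zeta_1,\dots,\zeta_{j-1}$. This space is determined by $(Y,\mathsf V_{j-1})$. By (2), it contains the columns of $H_{j-1}A_{j-1}$. Hence (4) gives
$$\|\Pi_{\mathcal L^\perp}\mu_j\|\le\|X\|\,\Gamma/\sqrt\tau,\qquad\|\mu_j\|\le\|X\| .$$

Conditional mutual information is at most the expected divergence from any reference law that depends only on the conditioning variables. Therefore
$$
\begin{aligned}
I(G;\zeta_j\mid Y,\mathsf V_{j-1},s_j)
&\le\mathbb E\Big[\mathbf 1_{s_j<\infty}\,\mathrm{KL}\big(\mathcal N(\mu_j,I)\,\big\|\,\mathcal N(0,I+p\,\Pi_{\mathcal L})\big)\Big]\\
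&\le\tfrac12\,\mathbb E\Big[(k+m)\log(1+p)+\frac{\|X\|^2}p+\frac{\|X\|^2\Gamma^2}\tau\Big]
\le C\,\frac{p\Delta}\tau .
\end{aligned}
$$
The last step uses (3), (G1), Cauchy–Schwarz and $\tau\le p$. Summing over $j$ gives $I(G;\mathsf V_m\mid Y)\le Cmp\Delta/\tau$.

**Step 5: The rest of the transcript.** The event $\mathcal F$ is determined by $\mathsf V_m$. Outside $\mathcal F$, the transcript $\mathsf V$ is determined by $(Y,\mathsf V_m)$. Also, $G$ is independent of $\mathsf V$ given $(Y,H_0)$. Using the reference law $P_{G\mid Y}$, and then convexity of the divergence, we obtain
$$I(G;\mathsf V\mid Y,\mathsf V_m)\le\mathbb E\big[\mathbf 1_{\mathcal F}\,\mathrm{KL}(P_{G\mid Y,\mathsf V}\|P_{G\mid Y})\big]\le\mathbb E\big[\mathbf 1_{\mathcal F}\,\mathrm{KL}(P_{G\mid Y,H_0}\|P_{G\mid Y})\big].$$

The last divergence compares $\mathcal N(\rho h,\varepsilon^2)$ with $\mathcal N(0,1)$ in each coordinate $h$ of $H_0$ orthogonal to $B$. It is at most $pd\log T+\frac12\|H_0\|_F^2$. By Cauchy–Schwarz and Step 3, this step contributes at most
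$$Cpd\log(pT)\,e^{-c\tau}\le Cp\log(pT)\,\Delta/\tau .$$
Adding Step 4 and multiplying by $2/p$ proves the theorem. ∎

### A.4 Proof of Theorem 4

The main point is that the regret of Algorithm 2 does not grow with the number of releases.

**Lemma 7.** *Run Algorithm 2 from $\theta_1=Xw_1$ with $w_1\in\mathcal E$. Suppose that $\|X^\top g_t\|\le4\sqrt\tau\,\|g_t\|$ for all $t$. Then every $\bar\beta\in\operatorname{col}(J_0)$ satisfies*
$$\sum_t\langle g_t,\,X\bar\beta-\theta_t-\eta\tau v_t\rangle\le\frac5{2\eta}\|\bar\beta-w_1\|^2+21\,\eta\tau\sum_t\|g_t\|^2 .$$

*Proof.* Here the subscript $t$ denotes the state at the start of round $t$. We have $\theta_t=Xw_t$, where $w_t\in\mathcal E_t$ and $w_{t+1}=w_t+\eta\,\Pi_{\mathcal E_t}X^\top g_t$.

Put $h_t=M_tJ_0^\top\bar\beta$. By (2), $X\Pi_{\mathcal E_t^\perp}\bar\beta=H_th_t$, and $\|h_t\|=\|\Pi_{\mathcal E_t^\perp}\bar\beta\|\le\|\bar\beta-w_t\|$. Thus
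$$\langle g_t,X\bar\beta-\theta_t\rangle=\langle\Pi_{\mathcal E_t}X^\top g_t,\bar\beta-w_t\rangle+\langle h_t,H_t^\top g_t\rangle .$$
Telescoping $\|\bar\beta-w_t\|^2$ bounds the sum of the first terms by
$$\frac1{2\eta}\|\bar\beta-w_1\|^2+8\eta\tau\sum_t\|g_t\|^2 .$$

Split time into phases, each ending at a release or at the last round. During a phase $I$, both $H$ and $h$ are constant. Let $v=\sum_{t\in I}g_t$, and let $g$ be the last summand. Let $h'$ be the value of $h$ in the next phase, with $h'=0$ after the last one. Put $\alpha_I=\|h\|^2-\|h'\|^2$, so that $\sum_I\alpha_I\le\|\bar\beta-w_1\|^2$.

A release uses the direction $e$ of $H^\top v$, and (2) gives $\alpha_I\ge\frac12\langle h,e\rangle^2$. Hence
$$\langle h,H^\top v\rangle\le\sqrt{2\alpha_I}\,\|H^\top v\| .$$
In the last phase, the same inequality holds by Cauchy–Schwarz.

The vector $v-g$ is zero or has passed the test. So
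$$\|H^\top v\|\le\sqrt\tau\,\|v-g\|+4\sqrt\tau\,\|g\|\le\sqrt\tau\,(\|v\|+5\|g\|).$$
By the arithmetic–geometric mean inequality,
$$\langle h,H^\top v\rangle\le\frac{2\alpha_I}\eta+\frac{\eta\tau}2\|v\|^2+\frac{25\eta\tau}2\|g\|^2 .$$

Finally, $\sum_{t\in I}\langle g_t,v_t\rangle=\frac12\big(\|v\|^2-\sum_{t\in I}\|g_t\|^2\big)$. The $\|v\|^2$ terms cancel, leaving
$$\sum_{t\in I}\big(\langle h,H^\top g_t\rangle-\eta\tau\langle g_t,v_t\rangle\big)\le\frac{2\alpha_I}\eta+13\,\eta\tau\sum_{t\in I}\|g_t\|^2 .$$
Summing over the phases proves the lemma. ∎

**The event.** From now on, $X=[X^1,\dots,X^N]$. The epochs and the vectors $\phi_t$ depend only on the input stream. We require:

- $\|X^{i\top}\psi_t\|\le4\sqrt\tau\|\psi_t\|$ and $\|X^{i\top}\phi_t\|\le4\sqrt\tau\|\phi_t\|$ for all $i$ and $t$;
- in each complete epoch,
$$\|\Phi Xz\|^2\ge\frac{\bar\tau}{2s}\|z\|^2\qquad\text{for all }z.\tag{5}$$

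By (G1), each inequality of the first kind fails with probability at most $e^{-\tau}$. Equation (7) below gives $s\|\Phi\|^2\le1$, while $s\|\Phi\|_F^2\ge\bar\tau$ in a complete epoch. By (G2), each instance of (5) fails with probability at most $e^{-\tau}$ when $C_0$ is large. The total failure probability is at most $3NTe^{-\tau}$.

Given $\beta$, put $\bar\beta^i=\rho J_0\beta^i$, and let $\bar\beta$ be their concatenation. By (1),
$$|\langle\psi_t,G^i\beta^i-X^i\bar\beta^i\rangle|\le4\sqrt\tau\,\|\beta^i\|/T.\tag{6}$$

**Part (i).** By convexity,
$$\operatorname{Reg}(\beta)\le\sum_i\sum_t\langle g_t,\,G^i\beta^i-\theta^i_t-\eta\tau v^i_t\rangle .$$
Since $\|g_t\|\le1$, Lemma 7 and (6) bound each agent's sum by $(\frac52+21)\sqrt{\tau T}+4\sqrt\tau\le28\sqrt{\tau T}$.

**Part (ii).** Put $f_t=\langle\psi_t,X\bar\beta\rangle$, so that $|f_t|\le4\sqrt{N\tau}\,\|\beta\|$. By (6), the cumulative loss of $f$ exceeds that of $\beta$ by at most $CN\tau(1+\|\beta\|^2)$. It suffices to bound the regret against $f$.

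*The filter.* Fix an epoch, restrict all sequences to it, and let $\Psi$ have rows $\psi_t^\top$. Define a lower triangular matrix $L$ by $(Ly)_t=c_t(y_t-b_t)$. If $y\sim\mathcal N(0,I+s\Psi\Psi^\top)$, then $b_t$ and $c_t^{-2}$ are the conditional mean and variance of $y_t$ given its past. Hence $L^\top L=(I+s\Psi\Psi^\top)^{-1}$. Direct substitution gives $L\Psi=\Phi$. Therefore
$$\|L\|\le1,\qquad s\,\Phi^\top\Phi=I-(I+s\Psi^\top\Psi)^{-1}.\tag{7}$$

In particular $s\|\phi_t\|^2\le1$, so $s\|\Phi\|_F^2\le\bar\tau+1\le2\bar\tau$. Apply $\log(1+x)\le\frac x{1+x}\big(1+\log(1+x)\big)$ to the eigenvalues of $s\Psi^\top\Psi$. This gives
$$\sum_t(1-c_t^2)\le\sum_t\log c_t^{-2}=\log\det(I+s\Psi\Psi^\top)\le2\bar\tau\big(1+\log(1+s\kappa)\big).\tag{8}$$

*One epoch.* Let $\tilde f=Lf=\Phi X\bar\beta$ and $o_t=\langle\Theta_t,\phi_t\rangle$. We have $r=Ly-a$, and
$$\|y-\hat Y\|^2\le\|r\|^2+4\sum_t(1-c_t^2),\qquad\|y-f\|^2\ge\|L(y-f)\|^2=\|r-(\tilde f-a)\|^2 .$$
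Clipping is a projection onto an interval containing $y_t$, so $r_t(o_t-a_t)\le0$. The regret in the epoch is thus at most
$$4\sum_t(1-c_t^2)+2\langle r,\tilde f-o\rangle-\|\tilde f-a\|^2 .$$

Let the epoch start at $\theta^i=X^iw^i$ with $w^i\in\mathcal E^i$. Apply Lemma 7 to every agent, using $\eta=40s/\bar\tau$ and $\sum_t\|g_t\|^2\le8\bar\tau/s$. Together with (8), this bounds the regret in the epoch by
$$C\bar\tau\big(1+\log(1+s\kappa)\big)+\frac{\bar\tau}{8s}\|\bar\beta-w\|^2-\|\tilde f-a\|^2.\tag{9}$$

*Synchronization.* Suppose that the epoch is complete. Let $w^+$ represent the next starting point, and put $z=\bar\beta-w^+$. The least-squares residual $\xi=a-\Phi Xw^+$ is orthogonal to $\Phi X^i\mathcal E^i$ for every $i$. All agents have passed the last test, so $\|H^{i\top}\Phi^\top\xi\|^2\le\tau\|\xi\|^2/s$.

With $h^i$ as in Lemma 7, we have $\sum_i\|h^i\|^2\le\|z\|^2$. Hence
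$$\langle\xi,\Phi Xz\rangle=\sum_i\langle H^{i\top}\Phi^\top\xi,h^i\rangle\le\sqrt{N\tau/s}\;\|\xi\|\,\|z\| .$$
Using (5) and $\bar\tau\ge4N\tau$, we obtain
$$\|\tilde f-a\|^2=\|\Phi Xz-\xi\|^2\ge\Big(\frac{\bar\tau}{2s}-\frac{N\tau}s\Big)\|z\|^2\ge\frac{\bar\tau}{4s}\|\bar\beta-w^+\|^2 .$$

The next epoch uses $s/2$. So the last term of (9) cancels the middle term of the next epoch's bound. Only the first middle term survives, and it is at most $\bar\tau\|\beta\|^2/8$.

A complete epoch has $\bar\tau\le sT$, so there are at most $2+\log_2T$ epochs. Finally, $\sum_{j\ge0}\log(1+2^{-j}\kappa)\le C\log^2(2+\kappa)$. Summing (9) proves (ii). ∎

### A.5 Proof of Theorem 5

**Lemma 8.** *Let $B$ be uniformly distributed among $d\times k$ matrices with orthonormal columns. For every fixed $M\in\mathbb R^{d\times k}$ and every smooth real function $\varphi$ on $\mathbb R^{d\times k}$,*
$$\mathbb E\big\langle\nabla\varphi(B),(I-BB^\top)M\big\rangle=(d-k)\,\mathbb E\big[\varphi(B)\langle B,M\rangle\big].$$

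*Proof.* Put $\Pi=I-BB^\top$ and $K(B)=\Pi MB^\top-BM^\top\Pi$. This matrix is antisymmetric, and $K(B)B=\Pi M$.

Let $\epsilon_1,\dots,\epsilon_d$ be the standard basis. For $i<j$, let $D_{ij}$ be differentiation along the rotation of $B$ generated by $\epsilon_i\epsilon_j^\top-\epsilon_j\epsilon_i^\top$. Rotation invariance gives $\mathbb E\,D_{ij}(K_{ij}\varphi)=0$. Summing over $i<j$,
$$\mathbb E\langle\nabla\varphi,\Pi M\rangle=-\mathbb E\Big[\varphi\sum_{i<j}D_{ij}K_{ij}\Big].$$

The inner sum is the trace of a linear map on antisymmetric matrices. We may therefore compute it in an orthonormal basis for which $B=[\epsilon_1,\dots,\epsilon_k]$. The terms with $i,j\le k$ or $i,j>k$ vanish. For $i\le k<j$, we have $D_{ij}\Pi=\epsilon_i\epsilon_j^\top+\epsilon_j\epsilon_i^\top$, which gives $D_{ij}K_{ij}=-M_{ii}$. The sum is $-(d-k)\langle B,M\rangle$. ∎

**The user.** Put $\delta^2=128R/T$, which is at most $1/6400$ when $c$ is small. Draw $B$ uniformly, and draw an independent standard Gaussian $\Xi\in\mathbb R^{T\times k}$. Let
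$$F=GB,\qquad U=\delta F+\Xi .$$
The labels in session $l$ are the signs of column $l$ of $U$. Let $A\in\mathbb R^{T\times k}$ contain the agent's predictions.

**The predictions correlate with the tasks.** Put $\alpha=\sqrt{2/\pi}$. Given $G$, $B$, the agent's coins and all earlier labels, label $(t,l)$ has mean
$$\mu_{tl}=\alpha\int_0^{\delta F_{tl}}e^{-x^2/2}\,dx,\qquad\text{and}\qquad|\mu_{tl}-\alpha\delta F_{tl}|\le\frac{\alpha|\delta F_{tl}|^3}6 .$$
Comparing the agent with the readouts given by the columns of $\alpha\delta B$ yields
$$\mathbb E\|A-\mu\|_F^2\le kR+\mathbb E\|\alpha\delta F-\mu\|_F^2 .$$
Since $\mathbb EF_{tl}^6=15$, it follows that
$$\mathbb E\Big\|\frac A{\alpha\delta}-F\Big\|_F^2\le kT\Big(\frac{2R}{\alpha^2\delta^2T}+\frac53\delta^4\Big)\le\frac{kT}{16}.$$

Let $\bar A=A/\|A\|_F$, with $\bar A=0$ if $A=0$. We have $\langle\bar A,F\rangle\ge\|F\|_F-2\|A/(\alpha\delta)-F\|_F$ and $\mathbb E\|F\|_F\ge\alpha\sqrt{kT}$. Thus
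$$\mathbb E\langle\bar A,F\rangle\ge\tfrac14\sqrt{kT}.\tag{10}$$

**The predictions correlate with the other features.** Condition on $G$, $U$ and the agent's coins, which together determine $\bar A$. The conditional density of $B$ is proportional to
$$\varphi(B)=\exp\big(-\tfrac12\|U-\delta GB\|_F^2\big),\qquad\text{with}\quad\nabla\log\varphi=\delta\,G^\top\Xi .$$
Apply Lemma 8 with $M=G^\top\bar A$, and average over the conditioning. With $\Pi=I-BB^\top$, equation (10) gives
$$\delta\,\mathbb E\langle G^\top\Xi,\Pi G^\top\bar A\rangle=(d-k)\,\mathbb E\langle\bar A,F\rangle\ge\frac d8\sqrt{kT}.\tag{11}$$

Let the user output $O\in\mathbb R^{T\times k}$ with orthonormal columns and $OO^\top A=A$. Since $\|\bar A\|_F\le1$,
$$\langle G^\top\Xi,\Pi G^\top\bar A\rangle\le\|G^\top\Xi\|\,\|O^\top G\Pi\|_F .$$
Conditioning on $\Xi$ and applying (G1) twice gives $\mathbb E\|G^\top\Xi\|^2\le25dT$. By (11) and Cauchy–Schwarz,
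$$\mathbb E\|O^\top G\Pi\|_F^2\ge\frac{kd}{1600\,\delta^2}.$$

By Proposition 2, the left side is at most $2T\Lambda+2kd$. Since $\delta^2\le1/6400$, we conclude that
$$\Lambda\ge\frac{kd}{6400\,T\delta^2}\ge c\,\frac{kd}R .$$
∎

### A.6 Proof of Corollary 6

The hypotheses force $T$ to be large, $d\le T$ and $2k\le d$. The lower bound is therefore Theorem 5.

For the upper bound, the single agent runs the whole square-loss protocol itself, with $\tau=\lfloor R/(C_2\log T)\rfloor$ for a large universal constant $C_2$. It makes $Q\le3ST$ calls to $\mathrm{Test}$, so
$$\Delta\le d+8k\log T\log(ST)\le9d .$$
The assumed range of $R$ gives $C\Delta\le\tau\le p$. The predictions are functions of the labels and the answers of $\mathrm{Test}$. Theorem 3 therefore yields $\Lambda\le Ckd\log^2T/R$.

On this stream $\kappa=1$, so Theorem 4(ii) gives regret at most $C\tau\log T$ on its event. Outside that event the regret is at most $4T$. Since $\tau\ge2\log T$, this contributes at most $12T^2e^{-\tau}\le12$ to the expectation. For large $C_2$, the expected regret is at most $R$. ∎
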